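# Filter Memory Governs the Sensitivity of POMDP Value Functions: A Dichotomy for All Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

A plan computed from an estimated model is carried out in a system that the model describes only approximately. For Partially Observable Markov Decision Processes (POMDPs), Ross, Izadi, Mercer and Buckeridge bounded the resulting loss by the model error times $H^2$, where $H=1/(1-\gamma)$. We prove a stronger bound that applies to every pair of models. For a fixed number of states, relative errors in the transition and observation probabilities are amplified only by $H\sqrt L$, up to a power of $\log H$. Here $L$ is the time the planner's Bayes filter needs to forget its prior. The hidden state need not mix. We then determine the worst-case exponent of $H$ for every finite sensor. It is $1$ if the nonzero rows of each observation matrix are linearly independent after deleting at most one column, and $3/2$ otherwise. Examples show that the square root is sharp and that the power of the logarithm must be at least $|S|-4$.

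## 1 Introduction

The parameters of a decision model come from data or from expert judgment, and its user needs to know how accurate they must be. The question is most pressing over long horizons, where a small error is repeated many times and some mistakes cannot be undone. Ross et al. [1] answered it for POMDPs under additive and multiplicative noise. Their loss bounds have order $\epsilon H^2$ for errors of size $\epsilon$. Values have order $H$, so these bounds call for accuracy $1/H$.

For errors measured in total variation, this rate cannot be improved. It goes back to the simulation lemma of Kearns and Singh [2], whose tight form for MDPs is due to Lobel and Parr [3]. Demirci, Kara and Yüksel [4] give total variation and Wasserstein bounds for POMDPs on general spaces, with average-cost results under contraction conditions. Kraske et al. [5] analyze the robustness of a given policy to observation perturbations.

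Relative errors behave differently. A standard application of Pinsker's inequality gives $\epsilon H^{3/2}$. When the state is observed, the rate drops to $\epsilon|S|H$, as shown by Solan [6]; see also [7, Lemma 5]. No such horizon-free estimate of normalized values holds for all POMDPs, because their long-run value can be discontinuous under perturbations that preserve supports [8].

Two other lines of work supply tools that we use. Even-Dar, Kakade and Mansour [9] introduced an observability condition, under which Golowich, Moitra and Rohatgi [10] proved exponential stability of the filter. Work on the coin problem [11, 12, 13] shows that a branching program of bounded width amplifies a bias only polylogarithmically. This essentially covers POMDPs with no observations.

In this paper we replace the second factor $H$ in the bound of [1] by the square root of the filter's memory, up to logarithms, for the relative part of the error (Theorem 2). Transitions, observations and rewards may all be wrong, and the memory is that of the planner's own model. We deduce a necessary and sufficient condition on the sensor for the rate $\epsilon H^{1+o(1)}$, and show that every other sensor has worst-case rate $\epsilon H^{3/2}$ (Theorem 5). To our knowledge, both the memory bound and the classification are new.

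## 2 POMDPs

A POMDP $M=(S,A,Z,T,O,R)$ has finite sets of states, actions and observations. Action $a$ in state $s$ earns the unobserved reward $R(s,a)$. It produces the next state and observation according to the joint kernel
$$P_{s,a}(s',z)=T^a(s,s')\,O(a,s',z).$$
We call $O$ the *sensor* and write $O_a$ for its $S\times Z$ matrix under action $a$. The discount factor is $\gamma\in(0,1)$. Throughout,
$$n=|S|\ge2,\qquad H=\frac1{1-\gamma},\qquad \ell=\log(2nH),\qquad \mathrm{sp}(R)=\max R-\min R .$$
The letter $C$ denotes an absolute constant that may increase from one statement to the next.

A *policy* $\pi$ is a conditional plan that maps past observations to actions. Its expected discounted reward $V_\pi(b)$ is linear in the initial belief $b$. After any history of positive probability, the remainder of an optimal plan is optimal for the posterior belief.

Two nonnegative arrays $X,Y$ are *$\epsilon$-close* if $e^{-\epsilon}X\le Y\le e^\epsilon X$ entrywise. Closeness is preserved by sums, and its parameters add under products. By Hoeffding's lemma, the relative entropy between $\epsilon$-close distributions is at most $\epsilon^2/2$.

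## 3 Parameter Perturbations in POMDPs

Let $M$ be the exact model and $\hat M$ the planner's model, on the same sets. Hats mark quantities computed in $\hat M$. Let $\pi^*$ and $\hat\pi^*$ be any optimal plans at $b$ in the two models. This includes an agent that updates its belief with $\hat M$; after a history that $\hat M$ deems impossible, it may act arbitrarily. Theorem 2 of [1] states that
$$V_{\pi^*}(b)-V_{\hat\pi^*}(b)\le 2H\|R-\hat R\|_\infty+2\gamma H^2\|\hat R\|_\infty\max_{s,a}\|P_{s,a}-\hat P_{s,a}\|_1. \tag{1}$$
We first strengthen (1), and then specialize to the two noise models of [1].

### 3.1 General Bound

Until Theorem 2, we assume $\hat R\in[0,1]$ and divide all values by $H$. Let $v(b)$ be the normalized optimal value of $\hat M$.

We represent discounting by stopping. At each step the process stops with probability $1-\gamma$. It then enters a terminal state *win* with probability $\hat R(s,a)$, and a terminal state *loss* otherwise. Each terminal state has its own observation. The normalized value of a policy is its probability of winning.

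For each action we may declare at most one observation in $Z$ to be *silent*. A *run* lasts until the first non-silent observation or until the process stops. If nothing is silent, a run is one step. A *block* consists of $L$ runs, or fewer if the process stops. Write $s_0$ for its first state, $y$ for its observations and $s'$ for its last state.

**Definition:** Put $\eta=H^{-3}/2$. For a given choice of silent observations, the *memory* of $\hat M$ is the least $L\ge1$ such that, in $\hat M$,
$$\mathbb E\,\big|\,\mathbb E[f(s_0)\mid y,s']-\mathbb E[f(s_0)\mid y]\,\big|\le\eta \tag{2}$$
for every initial belief, every policy and every $f:S\to[-1,1]$.

Condition (2) says that the two ends of a block are nearly independent given the observations. The integrand vanishes if the process has stopped, and its conditional mean given $y$ is always at most $1$. The left side is therefore at most $\gamma^L$, and every POMDP has $L\le\lceil H\log(1/\eta)\rceil$. A fully observed model has $L=1$, whatever its dynamics.

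For a belief $b$ and a policy, let $p(y)$ be the law of $y$ in $\hat M$ and $b_y$ the posterior of $s'$. Set $v_y=v(b_y)$, which is $1$ or $0$ after stopping, and
$$\bar v=\sum_yp(y)v_y,\qquad g=v(b)-\bar v,\qquad d=\sum_yp(y)|v_y-\bar v|.$$
Then $g\ge0$, with equality for an optimal policy. Our first lemma says that the value always lies near one of a few fixed levels, on the scale of its own next fluctuation.

**Lemma 1** *There is a set $\Lambda\subset[0,1]$ of size $N\le(C\ell)^{n-1}$ such that, for every belief and policy, some $\lambda\in\Lambda$ satisfies $|\bar v-\lambda|\le g+d/4+2\eta$.*

Proof: Follow the policy for one block and then act optimally for $b_y$. Let $W$ indicate a win, and put $w(s)=\mathbb E[W\mid s_0=s]$. Then $w\cdot b=\bar v$, and $w\cdot b'\le v(b')$ for every belief $b'$.

Let $D=\sum_sb(s)|w(s)-\bar v|$ and $f=\mathrm{sign}(w-\bar v)$. The conditional mean of $W$ given $(s_0,y,s')$ is a function $w_y(s')$, whose mean given $y$ is $v_y$. By (2),
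$$\begin{aligned}D&=\mathbb E[f(s_0)(v_y-\bar v)]+\mathbb E\big[(\mathbb E[f(s_0)|y,s']-\mathbb E[f(s_0)|y])(w_y(s')-v_y)\big]\\&\le d+\eta .\end{aligned}$$

We now partition the beliefs into cells. Put $x=b/\max_sb(s)$ and record the first coordinate equal to $1$. For each other coordinate, record which of the intervals $[0,\eta/n]$ and $(1.1^j\eta/n,\,1.1^{j+1}\eta/n]$, $j\ge0$, contains it. There are at most $n(2+11\log(n/\eta))^{n-1}\le(C\ell)^{n-1}$ cells. Let $\Lambda$ consist of the infima of $v$ over the nonempty cells.

If $b'$ is in the cell of $b$, then $|x'(s)-x(s)|\le x(s)/10+\eta/n$. Also $\|x'\|_1\ge1$ and $\|x\|_1\le2.1\|x'\|_1$. Since $\sum_s x(s)(w(s)-\bar v)=0$,
$$v(b')-\bar v\ge\frac{\sum_s(x'(s)-x(s))(w(s)-\bar v)}{\|x'\|_1}\ge-\frac D4-\eta .$$
The level of this cell thus satisfies $\bar v-D/4-\eta\le\lambda\le v(b)=\bar v+g$. □

Silent runs can be long. We control them by adapting the random restriction and collision argument of Brody and Verbin [11] and Steinberger [12] to stochastic matrices.

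**Lemma 2** *Let $X_t,Y_t$, $1\le t\le m$, be $\epsilon$-close $k\times k$ stochastic matrices. Let $r\ge1$ be an integer with $\epsilon(16r)^{k-1}\le1$. For every $\phi\in[0,1]^k$, entrywise,*
$$Y_1\cdots Y_m\phi\le e^{2\epsilon(16r)^{k-1}}X_1\cdots X_m\phi+(k-1)m2^{-r}.$$

Proof: We prove this with the smaller exponent $\epsilon\sum_{i=1}^{k-1}(16r)^i$, by induction on $k$. The case $k=1$ is trivial. For $k\ge2$ we have $\epsilon\le1/16$.

Consider one pair $X,Y$, and let $u=\min\{1/2,\ 1-\min_j\max_iX(i,j)\}$. Some column of $X$ has all entries at most $1-u$. If $u<1/2$, every column has an entry at least $1-u$. These entries lie in distinct rows, so each row $i$ has one, in a column $j(i)$. In particular, $X=Y$ is a permutation matrix if $u=0$.

For $u>0$, define two stochastic matrices.

- Obtain $E$ from $X$ by zeroing a column with entries at most $1-u$ and renormalizing the rows. Then $uE\le X$.
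- If $u=1/2$, put $F=X$. Otherwise put $F(i,j)=X(i,j)/(2u)$ for $j\ne j(i)$, and place the remaining mass, at least $1/2$, on $j(i)$. Then $uF\le X$.

We have $|Y-X|\le2\epsilon X$, and the rows of $Y-X$ sum to zero. Hence $|Y-X|\le4\epsilon uF$ in both cases. So $F'=F+2(Y-X)/u$ is stochastic and $16\epsilon$-close to $F$. For some stochastic $J$,
$$X=(1-u)J+\tfrac u2E+\tfrac u2F,\qquad Y=(1-u)J+\tfrac u2E+\tfrac u2F' .$$

Label each time $t$ independently with $J$, $E$ or $F$, using these weights; take $J=X$ when $u=0$. The two products are the expectations of the corresponding random products. A union bound shows that, except with probability $m2^{-r}$, there are never $r$ labels $F$ without a label $E$ between them.

Fix such a labeling and a starting row, and cut both products after every $E$. Corresponding pieces are $16r\epsilon$-close. Each pair of pieces ending in $E$ has a common zero column. These pieces can therefore be restricted to $(k-1)\times(k-1)$ stochastic matrices, using for the first piece any $k-1$ rows that include the starting row. Apply the induction hypothesis to them. The final, possibly empty, piece costs one further factor $e^{16r\epsilon}$. Averaging over labelings completes the induction. □

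Let $Q$ be any joint kernel that is $\epsilon$-close to $\hat P$. It need not factor into a transition function and a sensor. Write $Q(y,s'|s)$ and $\hat P(y,s'|s)$ for the laws of a block started in $s$.

**Lemma 3** *There is a number $G$, independent of $Q$ and $\epsilon$, with the following property. If $\theta=G\epsilon\le1$, then for every policy and state $s$, the law $Q(\cdot|s)$ is within $\eta$ in $\ell_1$ of a measure that is $\theta$-close to $\hat P(\cdot|s)$. One can take $G\le\sqrt L\,(C\ell)^{1/2}$ if nothing is silent, and $G\le\sqrt L\,(C\ell)^{n+1/2}$ in general.*

Proof: We first treat one run, whose outcome consists of its observations and its last state. We construct a probability law $Q^\circ$ that is $\epsilon_1$-close to the $\hat P$-law of the run and within $\eta/(2L)$ of its $Q$-law. If nothing is silent, take $Q^\circ=Q$ and $\epsilon_1=\epsilon$. Otherwise put
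$$m=\lceil H\log(16L/\eta)\rceil,\qquad r=\lceil\log_2(8Lm^2n^2/\eta)\rceil\le C\ell,\qquad\epsilon_1=6\epsilon(16r)^n .$$
In both cases set $\theta=2\epsilon_1\sqrt{L\log(8/\eta)}$, which defines $G$.

While the observations are silent, the actions form a fixed sequence. Add one absorbing state meaning that the run has ended. The evolution is then a product of stochastic matrices of size $n+1$, and these matrices are $\epsilon$-close in the two models.

For $t<m$, consider the probability of $t$ silent steps ending in a given state. Apply Lemma 2 in both directions. It shows that changing this probability under $Q$ by at most $nm2^{-r}$ makes it $2\epsilon(16r)^n$-close to its value under $\hat P$. Make these changes, append the last step of the run using $Q$, and use the $\hat P$-probabilities for runs longer than $m$.

The resulting measure is $\epsilon_1/2$-close to the $\hat P$-law. Its distance from the $Q$-law is at most $m^2n^22^{-r}+2\gamma^m\le\eta/(4L)$. Normalization at most doubles both quantities and gives $Q^\circ$.

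Using $Q^\circ$ for all $L$ runs changes the law of the block by at most $\eta/2$. We finish as in the composition theorem of [14]. The log-likelihood ratio of $Q^\circ$ to $\hat P$ is a sum of $L$ terms. Each is bounded by $\epsilon_1$, and its conditional mean has absolute value at most $\epsilon_1^2/2$ under either law. Since $\theta\le1$,
$$L\epsilon_1^2/2+\epsilon_1\sqrt{2L\log(8/\eta)}\le\theta .$$
By Azuma's inequality, the sum leaves $[-\theta,\theta]$ with probability at most $\eta/4$ under each law. Replace $Q^\circ$ by $\hat P$ on that event, at a cost of $\eta/2$, and sum out the intermediate states. □

Put $k=n$ if nothing is silent and $k=2n$ otherwise. Our sensitivity constant is
$$K=\min\Big\{\tfrac12\sqrt{\gamma H},\ \ \sqrt L\,(C\ell)^{k-1/2}\Big\}. \tag{3}$$
It depends only on $\hat M$ and the choice of silent observations, and involves neither $|A|$ nor $|Z|$.

**Theorem 1** *Let $Q$ be $\epsilon$-close to $\hat P$, and let $U_\pi$ be the normalized value of $\pi$ under $(Q,\hat R)$. For every belief $b$ and policy $\pi$,*
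$$U_\pi(b)\le v(b)+K\epsilon\qquad\text{and}\qquad U_{\hat\pi^*}(b)\ge v(b)-K\epsilon .$$

Proof: The first term of (3) is the standard estimate. By the chain rule and Pinsker's inequality, the laws of $t$ unstopped steps differ by at most $\epsilon\sqrt t/2$ in total variation. Moreover $\sum_t(1-\gamma)\gamma^t\sqrt t\le\sqrt{\gamma H}$.

For the second term, fix a sign $\sigma\in\{1,-1\}$ and let $\theta=G\epsilon$. Call $(b,\pi,q)$ *admissible* if the belief $q$ is $2\theta$-close to $b$ and, when $\sigma=-1$, the policy $\pi$ is optimal at $b$ in $\hat M$. We show that for admissible $(b,\pi,q)$,
$$\sigma\,(U_\pi(q)-v(b))\le64\theta N+11\eta H. \tag{4}$$
We may assume $64\theta N\le1$.

*Step 1: admissibility is reproduced after a block.* Apply (2) with $f=q/b-1$ on the support of $b$, and $f=0$ elsewhere. It shows that the $\hat P$-law of $(y,s')$ from $q$ is within $\eta$ of $c(y)p(y)b_y(s')$, where
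$$c(y)=1+\mathbb E[f(s_0)|y]\in[e^{-2\theta},e^{2\theta}].$$
By Lemma 3, the $Q$-law from $q$ is then within $\eta+e^\theta\eta\le3\eta$ of a measure
$$\nu(y,s')=\omega(y,s')\,c(y)\,p(y)\,b_y(s'),\qquad e^{-\theta}\le\omega\le e^\theta .$$
Write $\nu(y,s')=\nu(y)q_y(s')$. The factor $c(y)$ cancels in $q_y$, so $q_y$ is $2\theta$-close to $b_y$. Thus $(b_y,\pi_y,q_y)$ is admissible for nonterminal $y$, where $\pi_y$ is the continuation of $\pi$. Also
$$|\nu(y)-p(y)|\le(e^{3\theta}-1)p(y)\le4\theta p(y). \tag{5}$$

*Step 2: a concave potential absorbs the error.* On $[0,1]$, let
$$\psi(x)=\sigma x+16\theta\sum_{\lambda\in\Lambda}(1-|x-\lambda|).$$
The second term lies in $[0,16\theta N]\subset[0,1/4]$ and is $1/4$-Lipschitz. For the level $\lambda$ given by Lemma 1,
$$\sum_yp(y)|v_y-\lambda|-|\bar v-\lambda|\ge d-2|\bar v-\lambda|\ge d/2-2g-4\eta.$$
Jensen's inequality for the other levels, together with $\theta\le1/64$, gives
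$$\sum_yp(y)(\psi(v_y)-\psi(\bar v))\le-8\theta d+g/2+\eta .$$
By (5), replacing $p$ by $\nu$ adds at most $8\theta d$. Since $|\psi|\le5/4$ and the mass of $\nu$ is within $3\eta$ of $1$,
$$\sum_y\nu(y)\psi(v_y)\le\psi(\bar v)+g/2+5\eta\le\psi(v(b))+5\eta. \tag{6}$$
The last inequality holds because $\psi$ has slope at least $3/4$ when $\sigma=1$, and $g=0$ when $\sigma=-1$.

*Step 3: recursion.* Let $\Delta\le1$ be the supremum of $(\sigma U_\pi(q)-\psi(v(b)))_+$ over admissible triples. A terminal $y$ has value $v_y$ in both models, and $\sigma v_y\le\psi(v_y)$. The nonterminal $y$ have $\nu$-mass at most $\gamma+3\eta$. Step 1 and (6) give
$$\sigma U_\pi(q)\le\sum_y\nu(y)\,\sigma U_{\pi_y}(q_y)+3\eta\le\psi(v(b))+8\eta+(\gamma+3\eta)\Delta .$$
Hence $\Delta\le11\eta+\gamma\Delta$, which proves (4).

*Step 4: removing the additive term.* Take $q=b$, and put $\epsilon_0=H^{-2}/4$ and $K'=64GN+24$. For $\epsilon\ge\epsilon_0$, the right side of (4) is at most $K'\epsilon$.

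For $0<\epsilon<\epsilon_0$, let $t_0=\epsilon_0/\epsilon$ and $Q_t=\hat P+t(Q-\hat P)$. Since $|Q-\hat P|\le2\epsilon\hat P$, each $Q_t$ with $0\le t\le t_0$ is a kernel that is $4\epsilon_0$-close to $\hat P$. Let $F(t)$ be the left side of (4) under $Q_t$. Then $F(0)\le0$ and $F(t_0)\le4K'\epsilon_0$. Differentiating products of $j$ kernels gives
$$|F''|\le\sum_j(1-\gamma)\gamma^jj(j-1)(2\epsilon)^2\le8H^2\epsilon^2 .$$
Linear interpolation now yields
$$F(1)\le4K'\epsilon_0/t_0+4H^2\epsilon^2t_0=(4K'+1)\epsilon.$$
By Lemmas 1 and 3, $4K'+1\le\sqrt L(C\ell)^{k-1/2}$. □

An arbitrary model error splits into a relative part and a remainder. For $\epsilon\ge0$, we measure the remainder as in approximate differential privacy:
$$\xi_\epsilon=\max_{s,a}\max\Big\{\|(P_{s,a}-e^\epsilon\hat P_{s,a})_+\|_1,\ \|(\hat P_{s,a}-e^\epsilon P_{s,a})_+\|_1\Big\}.$$

**Theorem 2** *For any two models $M,\hat M$ and any $\epsilon\ge0$, let*
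$$\mathcal E=H\|R-\hat R\|_\infty+H\,\mathrm{sp}(\hat R)\Big(K\epsilon+\frac{\gamma\xi_\epsilon}{1-\gamma+\gamma\xi_\epsilon}\Big).$$
*For every belief $b$,*
$$\hat V_{\hat\pi^*}(b)-\mathcal E\le V_{\hat\pi^*}(b)\le V_{\pi^*}(b)\le\hat V_{\hat\pi^*}(b)+\mathcal E .$$
*In particular, the loss of $\hat\pi^*$ is at most $2\mathcal E$.*

Proof: Clip each $P_{s,a}$ to the box $[e^{-\epsilon}\hat P_{s,a},e^\epsilon\hat P_{s,a}]$. This removes mass at most $\xi_\epsilon$ and adds mass at most $\xi_\epsilon$. Restore total mass $1$ inside the box, by only raising entries or only lowering them. We obtain a kernel $Q$ that is $\epsilon$-close to $\hat P$ and within $\xi_\epsilon$ of $P$ in total variation.

We compare $P$ and $Q$ by the overlap argument of [3]. Under any policy, the two processes can be coupled to agree for $t$ steps with probability at least $(1-\xi_\epsilon)^t$. With reward $\hat R$, their values differ by at most
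$$\mathrm{sp}(\hat R)\sum_t\gamma^t\big(1-(1-\xi_\epsilon)^t\big)=H\,\mathrm{sp}(\hat R)\frac{\gamma\xi_\epsilon}{1-\gamma+\gamma\xi_\epsilon}.$$
Replacing $R$ by $\hat R$ costs at most $H\|R-\hat R\|_\infty$. Now rescale $\hat R$ to $[0,1]$ and apply Theorem 1 to $Q$. □

At $\epsilon=0$ we have $\xi_0=\frac12\max_{s,a}\|P_{s,a}-\hat P_{s,a}\|_1$. Since $\mathrm{sp}(\hat R)\le2\|\hat R\|_\infty$, this case already implies (1). The gain comes from taking $\epsilon>0$.

### 3.2 Additive Bound

**Definition** [1]**:** $\hat M$ is an $(\alpha,\beta,\delta)$-additive approximation of $M$ if, entrywise, $|\hat T-T|\le\alpha$, $|\hat O-O|\le\beta$ and $|\hat R-R|\le\delta$.

Let $p_0$ be the smallest positive entry of $\hat T$ and $\hat O$. Let $\zeta$ be the largest mass that any $P_{s,a}$ puts outside the support of $\hat P_{s,a}$.

**Theorem 3** *For an $(\alpha,\beta,\delta)$-additive approximation with $\alpha,\beta\le p_0/2$,*
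$$V_{\pi^*}(b)-V_{\hat\pi^*}(b)\le2H\delta+2H\,\mathrm{sp}(\hat R)\Big(\frac{2K(\alpha+\beta)}{p_0}+\gamma H\zeta\Big).$$

Proof: On the support of $\hat P$, the two kernels are $\epsilon$-close with $\epsilon=2(\alpha+\beta)/p_0$. Thus $\xi_\epsilon=\zeta$, and Theorem 2 applies. □

For small additive noise, only events that the planner believes impossible are charged at the rate $H^2$.

### 3.3 Multiplicative Bound

**Definition** [1]**:** $\hat M$ is an $(\alpha,\beta,\delta)$-multiplicative approximation of $M$ if, entrywise, $|\hat T-T|\le\alpha T$, $|\hat O-O|\le\beta O$ and $|\hat R-R|\le\delta|R|$.

We now identify sensors that guarantee a short memory under all dynamics.

**Definition:** Choose silent observations, and let $S_a$ be the set of states that can emit a non-silent observation under $a$. For $0<\kappa\le1$, the sensor $\hat O$ is *$\kappa$-regular* if for some such choice
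$$\sum_{z\text{ non-silent}}\Big|\sum_sx(s)\hat O(a,s,z)\Big|\ge\kappa\sum_{s\in S_a}|x(s)|\qquad\text{for all }a\in A,\ x\in\mathbb R^S .$$
It is *$\kappa$-revealing* if this holds with nothing silent. It is *regular* if it is $\kappa$-regular for some $\kappa>0$.

Equivalently, $\hat O$ is regular if the nonzero rows of each $\hat O_a$ are linearly independent after deleting at most one column. A perfect sensor is regular, and so is a sensor with only one observation.

For revealing sensors, exponential forgetting is due to [10], from which we take the idea of tracking the square root of a divergence. We need a version that allows silence.

**Lemma 4** *If $\hat O$ is $\kappa$-regular, then $L\le\lceil4\kappa^{-2}\log(1/\eta)\rceil$.*

Proof: Let $y_t$ be the observations up to time $t$. Put $f_t=\mathbb E[f(s_0)|y_t,s_t]$ and $\sigma_t^2=\mathrm{Var}(f_t|y_t)$. Then $\sigma_0\le1$, and $\sigma_t=0$ after stopping.

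Condition on $y_t$ and on the independent event that the next step does not stop. Let $a$ be the action and $\bar b$ the law of $s_{t+1}$. By the Markov property, $f_{t+1}=\mathbb E[f_t|y_t,s_{t+1}]$. This is a function of $s_{t+1}$ with variance $\bar\sigma^2\le\sigma_t^2$. If $\bar\sigma=0$, then $\sigma_{t+1}=0$. Otherwise write it as a constant plus $\bar\sigma u(s_{t+1})$, where $u$ has mean $0$ and variance $1$ under $\bar b$. Define
$$m_j(z)=\sum_s\bar b(s)u(s)^j\hat O(a,s,z),\qquad r=\sqrt{m_0m_2-m_1^2},\qquad w=\frac{m_0+m_2}2 .$$
Observation $z$ has probability $m_0(z)$ and gives $m_0(z)\sigma_{t+1}=\bar\sigma r(z)$. Moreover,
$$\sum_zw(z)=1,\qquad w^2=r^2+m_1^2+\Big(\frac{m_0-m_2}2\Big)^2 .$$

Let $\sum'$ range over non-silent observations. Regularity gives
$$\sum{}'|m_1|+\sum{}'\frac{|m_0-m_2|}2\ge\kappa\sum_{S_a}\bar b\Big(|u|+\frac{|1-u^2|}2\Big)\ge\kappa\sum_{S_a}\bar b\,\frac{1+u^2}2\ge\kappa\sum{}'w .$$
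The triangle inequality in $\mathbb R^3$ then gives
$$\Big(\sum{}'w\Big)^2\ge\Big(\sum{}'r\Big)^2+\frac{\kappa^2}2\Big(\sum{}'w\Big)^2.$$
So $\sum'r\le\rho\sum'w$ with $\rho=\sqrt{1-\kappa^2/2}$. At the silent observation, $r\le w$.

It follows that $\rho^{-J_t}\sigma_t$ is a nonnegative supermartingale, where $J_t$ counts non-silent observations. By optional stopping, the expectation of $\sigma_t$ at the end of $L$ runs is at most $\rho^L\le e^{-\kappa^2L/4}$. This expectation bounds the left side of (2). □

**Theorem 4** *For an $(\alpha,\beta,\delta)$-multiplicative approximation with $\alpha,\beta\le1/2$ and $\delta<1$,*
$$V_{\pi^*}(b)-V_{\hat\pi^*}(b)\le\frac{2\delta}{1-\delta}H\|\hat R\|_\infty+4HK\,\mathrm{sp}(\hat R)\,(\alpha+\beta).$$
*Here $K\le\kappa^{-1}(C\ell)^n$ if $\hat O$ is $\kappa$-revealing, and $K\le\kappa^{-1}(C\ell)^{2n}$ if it is $\kappa$-regular.*

Proof: The kernels are $2(\alpha+\beta)$-close, and $\|R-\hat R\|_\infty\le\delta\|\hat R\|_\infty/(1-\delta)$. Apply Theorem 2, and insert Lemma 4 in (3). □

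To show that regularity is also necessary, we use an elementary testing bound.

**Lemma 5** *The total variation distance between $\mathrm{Bin}(m,w)$ and $\mathrm{Bin}(m,w+x)$ is at least $\min\{1,|x|\sqrt m\}/8$.*

Proof: Assume $x>0$. Let $\phi$ rise linearly from $0$ to $1$ on $I=[mw-3\sqrt m,mw+3\sqrt m]$ and be constant on either side. For $w\le p\le\min\{1,w+1/\sqrt m\}$ and $X\sim\mathrm{Bin}(m-1,p)$, Chebyshev's inequality puts both $X$ and $X+1$ in $I$ with probability at least $3/4$. Hence
$$\frac d{dp}\mathbb E\phi(\mathrm{Bin}(m,p))=m\,\mathbb E[\phi(X+1)-\phi(X)]\ge\sqrt m/8.$$
Integrating in $p$ proves the claim. □

Fix a sensor $\hat O$. Let $\mathcal C(\hat O,\gamma)$ be the supremum of
$$\frac{V_{\pi^*}(b)-V_{\hat\pi^*}(b)}{\alpha+\beta}$$
over all beliefs and all $(\alpha,\beta,0)$-multiplicative approximations in which $\hat M$ has sensor $\hat O$, rewards lie in $[0,1]$, $\alpha,\beta\le1/2$ and $\alpha+\beta>0$. The bound of [1] is $\mathcal C\le2\gamma H^2$.

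**Theorem 5** *Let $|A|\ge2$ and $\gamma\ge1/2$.*

1. *If $\hat O$ is $\kappa$-regular, then $H/10\le\mathcal C(\hat O,\gamma)\le\kappa^{-1}(C\ell)^{2n}H$.*
2. *If $\hat O$ is not regular, then $cH^{3/2}\le\mathcal C(\hat O,\gamma)\le2H^{3/2}$, where $c>0$ depends only on $\hat O$.*

Proof: Both upper bounds follow from Theorem 4.

For the first lower bound, use two states and reward only the first. One action leads to it with probability $3/5$ in $\hat M$ and $2/5$ in $M$. All other actions do so with probability $1/2$. Then $\alpha=1/2$, $\beta=0$, and the loss is $\gamma H/10$.

Now suppose $\hat O$ is not regular, and let $a$ be an action at which the condition fails. We claim that there are distributions $\mu,\nu$ with disjoint supports such that $\mu\hat O_a=\nu\hat O_a$ is not a point mass.

Suppose there are none. Every nonzero $x$ in the left kernel of $\hat O_a$ sums to zero, so it is a multiple of $\mu-\nu$ for distributions with disjoint supports. Their common image is a point mass, so $x$ is supported on one of the sets $D_z=\{s:\hat O(a,s,z)=1\}$. The kernel is nonzero, and a real vector space is not a finite union of proper subspaces. The whole kernel is therefore supported on a single nonempty $D_{z_0}$.

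If $x$ is supported outside $D_{z_0}$ and $x\hat O_a$ vanishes off $z_0$, then subtracting a multiple of a point mass in $D_{z_0}$ puts $x$ in the kernel. This forces $x=0$. So deleting column $z_0$ leaves independent nonzero rows, a contradiction. The claim follows.

Let $S_1$ be the support of $\mu$. In $\hat M$, action $a$ draws the next state from $\mu$ if the current state is in $S_1$, and from $\nu$ otherwise. It pays $1$ in $S_1$ and $0$ elsewhere. Every other action pays $1/2$ and draws from $\nu$. Start from $b=(\frac12-\chi)\mu+(\frac12+\chi)\nu$ with $\chi>0$ small. The posterior probability of $S_1$ always stays below $1/2$, so $\hat\pi^*$ never plays $a$.

Choose $z$ with $w=(\mu\hat O_a)(z)\in(0,1)$, and write $o(s)=\hat O(a,s,z)$. For $0<|t|\le1/4$, obtain $M$ by replacing $\mu$ in the transition function with
$$\mu_t(s)=\mu(s)\big(1+t(o(s)-w)\big)$$
and setting, for $s\in S_1$,
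$$O(a,s,z')=\hat O(a,s,z')\big(1+t(\mathbf 1[z'=z]-o(s))\big).$$
We may take $\alpha=\beta=2|t|$. The policy $\hat\pi^*$ still earns $H/2$.

Under repeated use of $a$, the observations are independent given whether the state is in $S_1$. Outside $S_1$, the probability of $z$ is $w$. Inside, it is $w+x$, where
$$|x|=|t|\big(\mathrm{Var}_\mu(o)+\mathbb E_{\mu_t}[o(1-o)]\big)\ge\tfrac34|t|\,w(1-w).$$
Play $a$ for $m=\lceil H\rceil$ steps and apply the best test for membership in $S_1$. Continue with $a$ if the test accepts, and switch forever otherwise. We have $\gamma^m\ge1/8$. At $\chi=0$, Lemma 5 shows that this policy earns at least
$$\frac H2+\frac{H\gamma^m}4\cdot\frac{\min\{1,|x|\sqrt m\}}8\ge\frac H2+\frac H{256}\min\{1,|x|\sqrt H\}.$$
Take $t=1/(4\sqrt H)$ and let $\chi\to0$. □

A more cautious planner cannot avoid the exponent $3/2$. At $\chi=0$, the normalized value $F(t)$ of any fixed policy satisfies $F(0)\le1/2$ and $|F''|=O(H^2)$. So $\min\{F(t),F(-t)\}\le1/2+O(H^2t^2)$. For small $t$ of either sign, the optimum is $1/2+\Omega(|t|\sqrt H)$.

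## 4 Worked Examples

We examine the precision of the bounds on two families of models, by analysis rather than simulation. Rewards lie in $[0,1]$ and are exact. The first family concerns the dependence on $\kappa$ and $L$.

**Theorem 6** *For $0<\kappa\le1/5$ and $\gamma\ge1/2$, there is a two-state $(0,\beta,0)$-multiplicative approximation with a $\kappa$-revealing sensor and $\beta\le3\kappa$ whose loss is at least $H\min\{1,\kappa\sqrt H\}/64$.*

Proof: The state is uniform and never changes, and a correct guess of it pays $1$. The sensor reports it correctly with probability $(1+\kappa)/2$ in $\hat M$ and $(1-\kappa)/2$ in $M$. Thus $\beta=2\kappa/(1-\kappa)$, and
$$\|x\hat O_a\|_1=\max\{|x_1+x_2|,\kappa|x_1-x_2|\}\ge\kappa\|x\|_1.$$
Let $d_t$ be the total variation distance between the laws of $t$ observations in the two states. In $M$, the best guess at time $t$ is correct with probability $(1+d_t)/2$, and the guess of $\hat\pi^*$ with probability $(1-d_t)/2$. The loss is $\sum_t\gamma^td_t\ge Hd_{\lceil H\rceil}/8$. Apply Lemma 5. □

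The loss per unit of error is therefore at least of order $H\min\{\kappa^{-1},\sqrt H\}$. This matches Theorem 4 up to logarithms. Since $L\le C\ell\min\{\kappa^{-2},H\}$, it also shows that $\sqrt L$ in (3) cannot be replaced by a smaller power.

The second family shows that the power of the logarithm must grow with the number of states.

**Theorem 7** *Fix $n\ge5$. For all large $H$, there is an $n$-state $(0,\beta,0)$-multiplicative approximation with a $\frac12$-revealing sensor, loss at least $H/25$, and*
$$\beta=O_n\Big(\Big(\frac{\log\log H}{\log H}\Big)^{n-4}\Big).$$

Proof: We store the position of a random walk in the orders of magnitude of small belief entries. Put
$$d=n-4,\quad m=\Big\lfloor\frac{\log H}{5d\log\log H}\Big\rfloor,\quad N=m^d-2,\quad B=N^4,\quad p=B^{-m}/N .$$
For large $H$ we have $H\ge N^{4m+4}$, that is, $1-\gamma\le pN^{-3}$. List $\{1,\dots,m\}^d$ lexicographically as $y_0,\dots,y_{N+1}$.

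*The model.* The states are a start state, a base state $o$, counters $c_1,\dots,c_d$, and absorbing goal and trap states. The goal pays $1$ and all other states pay $0$. Let $\mu$ put mass $1/B$ on each counter and the rest on $o$. The actions are $a_0,\dots,a_{N+1}$ and $a_*$.

- Action $a_j$ sends $c_i$ to the trap with probability $u_j(c_i)=B^{y_j(i)-m}$. It carries no such risk at $o$ or at the start. If this risk is survived, $a_0$ leads to the trap with probability $p$, and $a_{N+1}$ leads to the goal with probability $p$. In all remaining cases, the next state is drawn from $\mu$.
- Action $a_*$ sends the start to the goal with probability $0.65$ and to the trap otherwise. It sends $o$ to the trap, and each counter to a draw from $\mu$. Thus $u_*(o)=1$ and $u_*(c_i)=0$.

The *level* of $a_j$ is $j$ clipped to $[1,N]$, and the level of $a_*$ is $N$. After an action of level $k$, counter $c_i$ emits $\pm$ with probability $B^{-y_{k\pm1}(i)}$, and its own name otherwise. The base emits $\pm$ with probability $1/2$ in $\hat M$ and $(1\pm1/N)/2$ in $M$. The other states emit their names. Hence $\beta=1/(N-1)$, and $\|x\hat O_a\|_1\ge(1-4/B)\|x\|_1$.

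*The optimality equation.* Let $G_k$ be the normalized optimal value when the state has law $\mu$ and is about to be observed with the level-$k$ sensor $O_k$. In either model,
$$G_k=\gamma\sum_z\max_j\sum_s\mu(s)O_k(s,z)(1-u_j(s))\,G_j,\qquad1\le k\le N, \tag{7}$$
where $G_0=(1-p)G_1$, $G_{N+1}=p+(1-p)G_N$ and $G_*=G_N$. The right side is a monotone contraction, so supersolutions and subsolutions bound $G$.

For the observation $\pm$, the mass $\sum_s\mu(s)O_k(s,\pm)u_j(s)$ equals $dpN^{-3}$ when $j=k\pm1$. When $j>k\pm1$, some coordinate of $y_j$ exceeds that of $y_{k\pm1}$, so this mass is at least $B^{-m}=Np$. It is also at least $Np$ for $a_*$.

*The value in $\hat M$.* Let $g_k=0.6+\frac p2(k-k^2/N^2)$ for $0\le k\le N+1$. For large $N$, this sequence is increasing, has range at most $0.6Np$, and satisfies
$$g_0\ge(1-p)g_1,\qquad g_{N+1}\ge p+(1-p)g_N.$$
Losing mass $Np$ costs at least $0.6Np$, which cancels any gain from a higher index. So the observation $\pm$ contributes at most its probability times $g_{k\pm1}$. The right side of (7), evaluated at $g$, is at most
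$$\tfrac12(g_{k-1}+g_{k+1})+O_n(pN^{-3})=g_k-\frac p{2N^2}+O_n(pN^{-3})\le g_k .$$
Thus every $G_j\le0.6+o(1)$. The policy $\hat\pi^*$ starts with $a_*$ and earns $0.65\gamma H$ in both models.

*The value in $M$.* Let $f_k=0.7+0.75p\sum_{i=0}^{k-1}(1-1/N)^i$. For large $N$, since $0.75/e<0.3$,
$$f_0\le(1-p)f_1,\qquad f_{N+1}\le p+(1-p)f_N.$$
Choose $a_{k\pm1}$ after $\pm$, and $a_*$ after the name of a counter. The right side of (7), evaluated at $f$, is at least
$$\frac{1+1/N}2f_{k+1}+\frac{1-1/N}2f_{k-1}-O_n(pN^{-3})\ge f_k+\frac p{11N}-O_n(pN^{-3})\ge f_k .$$
So starting with $a_1$ can earn at least $0.7\gamma H$. The loss is at least $0.05\gamma H\ge H/25$. □

## 5 Discussion

Theorem 5 translates into a requirement on model accuracy. To lose at most a small fixed fraction of the value range, inverse polylogarithmic relative accuracy suffices with a regular sensor. With any other sensor, accuracy of order $H^{-1/2}$ is sufficient and, for some dynamics, necessary.

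The classification is not monotone in the information that the sensor provides. Observing nothing and observing everything both give exponent $1$. A sensor with positive entries and $2\le|Z|<|S|$ always has worst-case exponent $3/2$. For such a sensor, Theorem 2 still gives a nearly linear rate whenever the particular model has polylogarithmic memory.

The second term of (3) improves on the first only when $H$ is large compared with the number of states, and Theorem 7 shows that this limitation is real. We have not found the exact power of the logarithm. It lies between $n-4$ and $n$ for revealing sensors, and between $n-4$ and $2n$ for regular ones. Theorem 7 also lets the number of actions grow with $H$. Finally, we have not classified sensors when only one of $T$ and $O$ may be perturbed.

## 6 Conclusion

We strengthened the general perturbation bound of [1] by charging relative model errors at the rate $H\sqrt L$, up to logarithms, in place of $H^2$. The proof rests on the fact that the optimal value of a model with a forgetful filter fluctuates around polylogarithmically many levels. For multiplicative noise, this determines the worst-case exponent of the horizon for every finite sensor: $1$ for regular sensors and $3/2$ for all others.
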